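\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\sM}{\mathbb M}
\newcommand{\rh}{\mathrm h}
\newcommand{\rx}{\mathrm x}
\newcommand{\rz}{\mathrm z}
\newcommand{\rvz}{\mathbf z}
\newcommand{\rR}{\mathrm R}
\newcommand{\dv}{\,\mathrm d}

\title{Which Mean Does the Cram\'er Comparator Bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hellstr\"om and Guedj proposed to bound the average population loss by inverting the Cram\'er function of a family of distributions that dominates the loss. We determine the largest mean of the population loss that this number bounds. For a natural exponential family on the half-line, it is the arithmetic mean if and only if the variance function is concave. This excludes all continuous families, and all infinitely divisible families except the Poisson one. For every infinitely divisible family, the answer is the mean generated by the log-partition function: the geometric mean for sub-gamma losses, and the harmonic mean for sub-inverse Gaussian losses. For sub-gamma, sub-inverse Gaussian and sub-negative binomial losses, the training loss and mutual information give no finite bound on the arithmetic mean, so the previously stated bounds do not hold. In Gaussian least squares, a Gibbs posterior violates the arithmetic bound in every dimension and asymptotically attains the geometric one. We also find the optimal comparator for the arithmetic mean in the infinitely divisible case, and give PAC-Bayesian counterparts.
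\end{abstract}

\section{Introduction}

An information-theoretic generalization bound converts a training loss and a measure of dependence on the data into an upper estimate of the population loss. The learned hypothesis is random, so its population loss is a random variable, and the estimate concerns some mean of that variable. The arithmetic mean is usually taken for granted. We show that, for bounds built from a Cram\'er function, the tail assumption on the loss determines which mean is bounded, and that it is often a different one.

We use the setting of \citet{hg}. The training set $\rvz=(\rz_1,\dots,\rz_n)$ has law $D^n$. A posterior $Q_n$, which depends on $\rvz$, produces a hypothesis $\rh\in\cH$, and $Q_0$ is a prior that does not depend on $\rvz$. For a loss $\ell\ge0$, write $R_\rvz(h)=\frac1n\sum_i\ell(h,\rz_i)$ and $R_D(h)=\E_{\rz\sim D}[\ell(h,\rz)]$. Under the joint law $Q_nD^n$, set
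\begin{equation}
\alpha=\E[R_\rvz(\rh)],\qquad \beta=\KL(Q_nD^n\Vert Q_0D^n),\qquad \rR=R_D(\rh),\qquad \rho=\E[\rR],
\end{equation}
and let $\nu$ be the law of $\rR$. We have $\beta\ge \mathrm I(\rh;\rvz)$, with equality when $Q_0$ is the marginal law of $\rh$.

The loss is compared with a \emph{bounding family} $\cP=\{P_p:p\in\sM\}$. Here $\sM=(0,m_+)$ with $m_+\le\infty$, and $P_p$ is a distribution on $[0,\infty)$ with mean $p$. Upper bounds on the population loss involve only the lower tail of the loss, so we work with
\begin{equation}\label{eq:L}
L_s(p)=-\ln\E_{\rx\sim P_p}[e^{-s\rx}],\qquad \Delta(q,p)=\sup_{s\ge0}\{L_s(p)-sq\}.
\end{equation}
Thus $\Delta(q,p)$ is the Cram\'er function of $P_p$ for $q\le p$, and is zero for $q\ge p$. We assume that $L_s$ is continuous and strictly increasing in $p$ for each $s>0$. This holds for scale families and for natural exponential families (NEFs).

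\begin{definition}\label{def:sub}
A \emph{problem} is a choice of $\cH,D,\ell,Q_n,Q_0$ with $\alpha,\beta<\infty$ and $R_D(h)\in\sM$ for all $h$. The problem, or its loss, is \emph{sub-$\cP$} if
\[
\E_{\rz\sim D}[e^{-s\ell(h,\rz)}]\le e^{-L_s(R_D(h))}\quad\text{for all $h\in\cH$ and $s>0$.}
\]
It is \emph{exact} if $\ell(h,\rz)\sim P_{R_D(h)}$ for all $h$, and \emph{finite} if $\cH$ is finite.
\end{definition}

All of our counterexamples are exact. They therefore satisfy the domination assumption of \citet{hg} whichever range of exponents is prescribed in it.

Inverting the Cram\'er function gives the number
\begin{equation}
B(\alpha,\varepsilon)=\sup\{p\in\sM:\Delta(\alpha,p)\le\varepsilon\},\qquad \sup\emptyset=0.
\end{equation}
Theorem~4 of \citet{hg} asserts that
\begin{equation}\label{eq:claim}
\rho\le B(\alpha,\beta/n),
\end{equation}
and that no convex comparator in their generic bound does better. The proof of \eqref{eq:claim} inserts $L_s(p)-sq$ into that generic bound, which requires $L_s$ to be convex in $p$. This is so in their Bernoulli, Poisson, Gaussian and Laplace examples. For gamma distributions of shape $k$, however, $L_s(p)=k\ln(1+sp/k)$ is strictly concave.

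An algorithm can exploit this. The gamma Cram\'er function depends only on $q/p$. Suppose that, with a small probability $w$, the algorithm overfits among hypotheses whose losses are of order $1/w$. The information cost is of order $w$, while the gap between $\rho$ and $\alpha$ is of order one.

\medskip\noindent
\textbf{Overview and contributions.}
We ask two questions: (i) for which families is \eqref{eq:claim} true, and (ii) what does $B$ bound in general?

In Section~\ref{sec:average}, we find the largest functional of $\nu$ that is bounded by $B(\alpha,\beta/n)$. We call it the \emph{certified mean}; it does not depend on $n$. For a NEF with variance function $V$, it is the arithmetic mean if and only if $V$ is concave. It is the quasi-arithmetic mean generated by the log-partition function if and only if $V(p)/p$ is nondecreasing, a condition met by every infinitely divisible NEF. We also characterize the functions of $\rR$ whose expectation admits any finite bound, and we find the optimal comparator for $\rho$ when $V$ is convex. Optimality is always proved by constructing learning problems, so it is not tied to a proof technique.

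Section~\ref{sec:pb} gives PAC-Bayesian versions. Section~\ref{sec:applications} derives explicit bounds on geometric, harmonic and power means, including for some heavy-tailed losses. Section~\ref{sec:ls} shows that the failure of \eqref{eq:claim} and the sharpness of its replacement both occur in linear regression.

\medskip\noindent
\textbf{Related work.}
Mutual information bounds go back to \citet{russo} and \citet{xu}; the former also give examples of tightness. Bounds with a generic convex comparator are due to \citet{germain09} and \citet{begin}, and joint convexity remains a standing assumption in recent extensions \citep{frey}. \citet{foong} found the limits of this method for bounded losses, and \citet{hg}, the closest work to ours, extended their analysis to general bounding families. Bounds for unbounded losses commonly assume a known envelope for the centered loss \citep{germain16,bu,rodriguez}. For gamma losses, such an envelope presupposes control of the population loss.

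Hypothesis-dependent envelopes were treated by \citet{jiao} on average and by \citet{casado} in the PAC-Bayesian setting. Our upper bounds start from their inequalities. Under the sub-$\cP$ assumption, those inequalities involve the unknown law $\nu$ through $\int L_s\dv\nu$. We prove a matching converse and determine what they imply about $\nu$.

Several analytic ingredients are classical. \citet{bauschke} showed that a Bregman divergence on the line is jointly convex exactly when the reciprocal of the second derivative of its generator is concave. This is the convexity fact behind Theorem~\ref{thm:nef}(a). The behavior of $V$ near the edge of the support was studied by \citet{jmt}. We use the comparison theory of quasi-arithmetic means \citep{hlp,pasteczka}; \citet{nielsen} use such means to define divergences. A related contrast is familiar for sums of independent variables with unequal means: the Bernoulli bound of \citet{hoeffding} needs only their average, whereas the bounds of \citet{janson} for exponential variables also involve the largest mean.

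Background facts are collected in Appendix~\ref{app:facts}, and proofs are in Appendix~\ref{app:proofs}.

\section{Average Bounds and the Certified Mean}\label{sec:average}

\subsection{A Basic Inequality and Its Converse}

Stopping the usual change-of-measure argument before Jensen's inequality gives the following. For finite classes, it is the inequality behind Theorem~2 of \citet{jiao}.

\begin{lemma}\label{lem:upper}
In every sub-$\cP$ problem, $\int L_s\dv\nu\le s\alpha+\beta/n$ for all $s>0$.
\end{lemma}

Applying the lemma with $n=1$ to each pair $(\rh,\rz_i)$ and averaging shows that $\beta$ can be replaced by $\sum_i\mathrm I(\rh;\rz_i)$, as in \citet{bu}. The same replacement is possible in all of our average upper bounds.

The next lemma shows that each of these inequalities is tight for every finitely supported $\nu$ and every sample size. Let
\[
q_s(p)=\frac{\E_{\rx\sim P_p}[\rx e^{-s\rx}]}{\E_{\rx\sim P_p}[e^{-s\rx}]},\qquad \bar R_\rvz(Q)=\E_{\rh\sim Q}[R_\rvz(\rh)].
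\]

\begin{lemma}\label{lem:lower}
Fix $n\ge1$, $s>0$ and a finitely supported law $\nu$ on $\sM$. There is a sequence of finite exact problems in which $Q_0$ is the marginal law of $\rh$, the law of $R_D(\rh)$ under $Q_n$ is $\nu$ for every training set, and
\begin{equation}\label{eq:limits}
\bar R_\rvz(Q_n)\to\int q_s\dv\nu,\qquad \frac{\KL(Q_n\Vert Q_0)}n\to\int(L_s-sq_s)\dv\nu\qquad\text{in }L^1 .
\end{equation}
In particular, $\beta=\mathrm I(\rh;\rvz)$ and $s\alpha+\beta/n\to\int L_s\dv\nu$.
\end{lemma}

The algorithm draws a level $p$ from $\nu$ and then samples from a Gibbs posterior over many independent hypotheses of population loss $p$. This selection rule is known in source coding as the likelihood encoder \citep{song}.

\subsection{The Certified Mean}

For a continuous, strictly increasing $u$ on $\sM$, the \emph{quasi-arithmetic mean} generated by $u$ is
\[
M_u(\nu)=u^{-1}\Big(\int u\dv\nu\Big),
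\]
with $M_u(\nu)=0$ if the integral is $-\infty$. The generators $p$, $\ln p$ and $-1/p$ give the arithmetic, geometric and harmonic means. We define the \emph{certified mean} of the family $\cP$ by
\begin{equation}
C_\cP(\nu)=\inf_{s>0}M_{L_s}(\nu).
\end{equation}
By Lemma~\ref{lem:upper}, the integrals involved are finite in every sub-$\cP$ problem.

\begin{theorem}\label{thm:mean}
In every sub-$\cP$ problem,
\begin{equation}\label{eq:main}
C_\cP(\nu)\le B(\alpha,\beta/n).
\end{equation}
Conversely, fix $n$ and a finitely supported $\nu$. The infimum of $B(\alpha,\beta/n)$ over finite exact problems with $\rR\sim\nu$ equals $C_\cP(\nu)$.
\end{theorem}

Thus a functional that exceeds $C_\cP$ at even one finitely supported law cannot replace it in \eqref{eq:main}. We say that \emph{the Cram\'er bound holds for} $M_u$ if $M_u(\nu)\le B(\alpha,\beta/n)$ in every sub-$\cP$ problem.

\subsection{Natural Exponential Families}

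Let $\mu$ be a measure on $[0,\infty)$ whose support contains $0$ and at least one other point. Suppose that $g(\theta)=\ln\int e^{\theta x}\mu(\mathrm dx)$ is finite somewhere, and let $(-\infty,\theta_+)$ be the interior of its domain. By a NEF we mean the family $e^{\theta x-g(\theta)}\mu(\mathrm dx)$, $\theta<\theta_+$, indexed by its mean $p=g'(\theta)$. Writing $\theta(p)$ for the inverse map, define the \emph{variance function} and the \emph{log-partition function} by
\[
V(p)=g''(\theta(p)),\qquad G(p)=g(\theta(p)).
\]
Since $G'(p)=p/V(p)$, the \emph{log-partition mean} $M_G$ can be read off from $V$.

\begin{theorem}\label{thm:nef}
Let $\cP$ be a NEF, and fix any $n\ge1$.
\begin{enumerate}
\item[(a)] The Cram\'er bound holds for the arithmetic mean if and only if $V$ is concave. In that case, $C_\cP$ is the arithmetic mean on finitely supported laws.
\item[(b)] The Cram\'er bound holds for $M_G$ if and only if $V(p)/p$ is nondecreasing. In that case, $C_\cP=M_G$ on finitely supported laws.
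\item[(c)] There is always a largest quasi-arithmetic mean for which the Cram\'er bound holds. Its generator solves
\begin{equation}\label{eq:ode}
\frac{u''(p)}{u'(p)}=\frac1{V(p)}\bigg(\inf_{0<q<p}\frac{V(p)-V(q)}{p-q}-V'(p)\bigg).
\end{equation}
\end{enumerate}
\end{theorem}

The means in (a) and (b) are the limits of $M_{L_s}$ as $s\to0$ and $s\to\infty$. The comparator cannot be improved either. For $0<q<p$, apply Lemma~\ref{lem:lower} with $\nu=\delta_p$ and with $s$ such that $q_s(p)=q$. Then $(\alpha,\beta/n)\to(q,\Delta(q,p))$, while every mean of $\nu$ equals $p$.

The condition in (a) is restrictive, whereas the one in (b) covers the standard unbounded families.

\begin{proposition}\label{prop:which}
Let $\cP$ be a NEF.
\begin{enumerate}
\item[(a)] If $V$ is concave, then $0$ is an isolated atom of $\mu$. In particular, \eqref{eq:claim} fails for every NEF of continuous distributions.
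\item[(b)] If the members of $\cP$ are infinitely divisible, then $V$ is convex and $V(p)/p$ is nondecreasing. Hence the Cram\'er bound holds for $M_G$, while \eqref{eq:claim} holds only if $\cP$ is a rescaled Poisson family.
\end{enumerate}
\end{proposition}

Part (a) also applies to bounded families, such as the exponential tilts of the uniform distribution on $[0,1]$.

\subsection{Beyond the Certified Mean}

A mean larger than $C_\cP$ might still be bounded by some number larger than $B$. The following result says when this can happen. It holds for any bounding family.

\begin{theorem}\label{thm:growth}
Fix $n\ge1$, $\alpha_0,\beta_0>0$ and a measurable $f:\sM\to[0,\infty)$. The supremum of $\E[f(\rR)]$ over sub-$\cP$ problems with $\alpha\le\alpha_0$ and $\beta\le\beta_0$ is finite if and only if
\[
\sup_{p\in\sM}\frac{f(p)}{1+L_1(p)}<\infty .
\]
The same is true if the supremum is restricted to finite exact problems.
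\end{theorem}

For the arithmetic mean we can be more precise. Call $\Delta'$ \emph{optimal} for a class of problems if two conditions hold. First, $\Delta'(\alpha,\rho)\le\beta/n$ throughout the class. Second, for every $n$, every permitted population loss $p$ and every $q\in(0,p)$, the triple $(q,p,\Delta'(q,p))$ is a limit of triples $(\alpha,\rho,\beta/n)$ of finite exact problems in the class.

\begin{theorem}\label{thm:arith}
Let $\cP$ be a NEF with convex $V$.
\begin{enumerate}
\item[(a)] Let $b\in\sM$. For sub-$\cP$ problems with $R_D(h)\le b$ for all $h$, an optimal comparator is
\begin{equation}
\Delta_b(q,p)=\frac pb\,\Delta\Big(\frac{bq}p,\,b\Big).
\end{equation}
\item[(b)] Suppose that $\sM=(0,\infty)$, and let $c=\lim_{p\to\infty}V(p)/p\in(0,\infty]$. For all sub-$\cP$ problems, an optimal comparator is
\begin{equation}
\Delta_\infty(q,p)=\frac1c\Big(p-q+q\ln\frac qp\Big)\mathbf 1\{q\le p\},
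\end{equation}
understood as zero if $c=\infty$. If $\cP$ is infinitely divisible, $c$ is the supremum of the support of its L\'evy measure.
\end{enumerate}
\end{theorem}

So, for an infinitely divisible family with unrestricted means, the best bound on $\rho$ depends only on the largest jump size. It is a rescaled Poisson bound if the jumps are bounded, and it is vacuous otherwise.

\section{PAC-Bayesian Bounds for the Certified Mean}\label{sec:pb}

The same mean appears when we do not average over the training set. For a distribution $Q$ on $\cH$, let $\nu_Q$ be the law of $R_D(\rh)$ when $\rh\sim Q$. Part (a) below combines the definition of $C_\cP$ with the argument of \citet{casado}, and the logarithmic term in it is theirs.

\begin{theorem}\label{thm:pb}
Let $\cP$ be a bounding family.
\begin{enumerate}
\item[(a)] Let the loss be sub-$\cP$, $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $Q$ with $\bar R_\rvz(Q)<\infty$ and $\KL(Q\Vert Q_0)<\infty$ satisfies
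\begin{equation}
C_\cP(\nu_Q)\le B\bigg(\bar R_\rvz(Q),\ \frac{\KL(Q\Vert Q_0)+\ln(n/\delta)}{n-1}\bigg).
\end{equation}
\item[(b)] Let $\nu$ be finitely supported, and let $m\in\sM$ exceed $C_\cP(\nu)$. There is $\eta>0$ with the following property. For all $n$ and $\delta$, there is a finite exact problem with $\nu_{Q_n}=\nu$ in which, with probability at least $1-\delta$,
\[
\Delta(\bar R_\rvz(Q_n),m)\ge(1+\eta)\frac{\KL(Q_n\Vert Q_0)}n+\eta .
\]
\item[(c)] Suppose that $p/(1+L_1(p))$ is unbounded. For all $n$ and all $\alpha_0,\beta_0,\delta,K>0$, there is a finite exact problem in which, with probability at least $1-\delta$,
\[
\bar R_\rvz(Q_n)\le\alpha_0,\qquad\KL(Q_n\Vert Q_0)\le\beta_0,\qquad\E_{\rh\sim Q_n}[R_D(\rh)]\ge K .
\]
\end{enumerate}
\end{theorem}

In (a), $C_\cP$ can be replaced by any quasi-arithmetic mean for which the Cram\'er bound holds. By (b), adding an $o(n)$ term to the KL divergence does not make a larger mean admissible.

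\section{Applications}\label{sec:applications}

\subsection{Infinitely Divisible Families}

Table~\ref{tab} lists some standard infinitely divisible NEFs \citep{jorgensen}. The variance function determines the other entries.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lllll}
Family & $V(p)$ & $\Delta(q,p)$ for $q\le p$ & $M_G(\nu)$ & Growth\\\hline
Poisson & $p$ & $p-q+q\ln\frac qp$ & $\E[\rR]$ & $p$\\
Gamma & $p^2/k$ & $k\big(\frac qp-1-\ln\frac qp\big)$ & $e^{\E[\ln\rR]}$ & $\ln p$\\
Negative binomial & $p+p^2/r$ & $r\ln\frac{p+r}{q+r}+q\ln\frac{q(p+r)}{p(q+r)}$ & $e^{\E[\ln(r+\rR)]}-r$ & $\ln p$\\
Inverse Gaussian & $p^3/\lambda$ & $\frac{\lambda(p-q)^2}{2p^2q}$ & $1/\E[1/\rR]$ & $1$\\
Tweedie, $1<a\ne2$ & $\phi p^a$ & $\int_q^p\frac{x-q}{\phi x^a}\dv x$ & $\E[\rR^{2-a}]^{1/(2-a)}$ & $p^{\max\{2-a,0\}}$
\end{tabular}
\caption{The mean bounded by the Cram\'er comparator, and the order of $1+L_1(p)$ as $p\to\infty$.}
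\label{tab}
\end{table}

\begin{corollary}\label{cor:table}
For each family in Table~\ref{tab}, the listed mean is at most $B(\alpha,\beta/n)$ in every sub-$\cP$ problem, and it equals $C_\cP$ on finitely supported laws. For nondecreasing $f\ge0$, positive upper bounds on $\alpha$ and $\beta$ imply a finite bound on $\E[f(\rR)]$ if and only if $f$ has at most the listed order of growth. In particular, sub-gamma losses satisfy
\begin{equation}\label{eq:gamma}
\E[\ln R_D(\rh)]\le\ln\alpha+\sqrt{\frac{2\beta}{nk}}+\frac{\beta}{nk},
\end{equation}
and sub-inverse Gaussian losses satisfy
\begin{equation}\label{eq:ig}
\E\Big[\frac1{R_D(\rh)}\Big]\ge\frac1\alpha-\sqrt{\frac{2\beta}{n\lambda\alpha}} .
\end{equation}
\end{corollary}

Taking $f(p)=p$ shows that the average sub-gamma, sub-negative binomial and sub-inverse Gaussian bounds of \citet[Sec.~4.2 and App.~C.1]{hg} fail for every $n$.\footnote{Their inverse Gaussian formula has $pq^2$ in the denominator where Table~\ref{tab} has $p^2q$. The conclusion applies to both versions, since both give a finite bound on $\rho$ when $\alpha$ and $\beta$ are small.} Theorem~\ref{thm:pb}(c) shows the same for their PAC-Bayesian sub-gamma bound. The value $B$ remains a valid bound when it is read as a bound on the mean in Table~\ref{tab}.

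If a sub-gamma loss is known to satisfy $R_D(h)\le b$ for all $h$, Theorem~\ref{thm:arith}(a) gives the optimal inequality
\[
\alpha-\rho+\rho\ln\frac\rho\alpha\le\frac{b\beta}{nk}\qquad\text{whenever }\rho\ge\alpha.
\]
Its left-hand side is the Poisson divergence with the arguments exchanged.

\subsection{Scale Families and Heavy Tails}

The geometric mean also arises outside exponential families.

\begin{corollary}\label{cor:scale}
Let $P_p$ be the law of $p\rx$, where $\rx>0$, $\E[\rx]=1$, and $\ln\rx$ has a log-concave density. Then the Cram\'er bound holds for the geometric mean. Suppose also that $\Pr(\rx\le x)\ge x^a$ for some $a>0$ and all small $x>0$. Then $C_\cP$ is the geometric mean on finitely supported laws.
\end{corollary}

Both conditions hold for normalized Weibull variables. They also hold for the normalized square of a Student variable with $\kappa>2$ degrees of freedom, whose logarithm has density proportional to $e^{v/2}(1+e^v/(\kappa-2))^{-(\kappa+1)/2}$. The corollary therefore covers squared errors with polynomial tails.

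\section{Evaluation on Least Squares}\label{sec:ls}

The problems in Lemma~\ref{lem:lower} are designed to be extremal, so we also evaluate the bounds on a standard one. Consider noiseless linear regression with inputs $\rz\sim\mathrm{Normal}(0,I_d)$, labels $\langle h^*,\rz\rangle$ and the squared loss
\[
\ell(h,\rz)=\langle h-h^*,\rz\rangle^2,\qquad h\in\mathbb R^d\setminus\{h^*\}.
\]
This loss is exactly gamma distributed, with shape $k=1/2$ and mean $\lVert h-h^*\rVert^2$. For $n\ge d$ and $\tau>0$, let $Q_n$ be the Gibbs posterior with Lebesgue density proportional to $\exp(-nR_\rvz(h)/(2\tau))$.

\begin{proposition}\label{prop:ls}
For all $n\ge d\ge1$, we have $\alpha=\tau d/n$, $\mathrm I(\rh;\rvz)<\infty$, and
\begin{equation}\label{eq:sandwich}
\frac{\tau d\,e^{-2/d}}{n-d+1}\ \le\ e^{\E[\ln\rR]}\ \le\ B\Big(\alpha,\frac{\mathrm I(\rh;\rvz)}n\Big)\ <\ \E[\rR]=
\begin{cases}\dfrac{\tau d}{n-d-1},&n\ge d+2,\\[2mm] \infty,&n\le d+1.\end{cases}
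\end{equation}
\end{proposition}

Thus the Cram\'er value separates the geometric mean from the arithmetic mean for every $n\ge d$ and every temperature. For $n\in\{d,d+1\}$, it is finite while the average population loss is infinite. If $n\to\infty$ and $d/n\to\gamma\in(0,1)$, the training loss tends to $\tau\gamma$ and all four terms in \eqref{eq:sandwich} tend to $\tau\gamma/(1-\gamma)$. In this regime, the geometric-mean bound recovers the exact limiting generalization gap.

\section{Discussion and Outlook}

A bounding family determines both a comparator and a mean. The mean is arithmetic for bounded and sub-Poissonian losses, which may explain why the distinction has gone unnoticed. For infinitely divisible families it is the log-partition mean, and neither the mean nor the comparator can be improved while the other is kept fixed.

Our converses concern bounds that use only the average training loss and a KL divergence. The examples with a large arithmetic mean put a small weight on hypotheses of very large population loss. It would be useful to know which additional observable quantities exclude this behavior without a known upper limit on the population loss. The corresponding question for vector-valued losses, where means are only partially ordered, is also open.

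\begin{thebibliography}{99}\small

\bibitem[Alzer(1997)]{alzer}
H.~Alzer. On some inequalities for the gamma and psi functions. \emph{Mathematics of Computation}, 66, 1997.

\bibitem[Bauschke and Borwein(2001)]{bauschke}
H.~H. Bauschke and J.~M. Borwein. Joint and separate convexity of the Bregman distance. In \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}. Elsevier, 2001.

\bibitem[B\'egin et~al.(2016)]{begin}
L.~B\'egin, P.~Germain, F.~Laviolette, and J.-F. Roy. PAC-Bayesian bounds based on the R\'enyi divergence. In \emph{AISTATS}, 2016.

\bibitem[Bu et~al.(2020)]{bu}
Y.~Bu, S.~Zou, and V.~V. Veeravalli. Tightening mutual information-based bounds on generalization error. \emph{IEEE Journal on Selected Areas in Information Theory}, 1, 2020.

\bibitem[Casado et~al.(2024)]{casado}
I.~Casado, L.~A. Ortega, A.~P\'erez, and A.~R. Masegosa. PAC-Bayes-Chernoff bounds for unbounded losses. In \emph{NeurIPS}, 2024. arXiv:2401.01148.

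\bibitem[Foong et~al.(2021)]{foong}
A.~Y.~K. Foong, W.~P. Bruinsma, D.~R. Burt, and R.~E. Turner. How tight can PAC-Bayes be in the small data regime? In \emph{NeurIPS}, 2021.

\bibitem[Frey et~al.(2026)]{frey}
M.~Frey, J.~Zhu, and M.~C. Gastpar. Block-sample MAC-Bayes generalization bounds. arXiv:2602.12605, 2026.

\bibitem[Germain et~al.(2009)]{germain09}
P.~Germain, A.~Lacasse, F.~Laviolette, and M.~Marchand. PAC-Bayesian learning of linear classifiers. In \emph{ICML}, 2009.

\bibitem[Germain et~al.(2016)]{germain16}
P.~Germain, F.~Bach, A.~Lacoste, and S.~Lacoste-Julien. PAC-Bayesian theory meets Bayesian inference. In \emph{NeurIPS}, 2016.

\bibitem[Hardy et~al.(1952)]{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem[Hellstr\"om and Guedj(2024)]{hg}
F.~Hellstr\"om and B.~Guedj. Comparing comparators in generalization bounds. In \emph{AISTATS}, 2024. arXiv:2310.10534.

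\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Janson(2018)]{janson}
S.~Janson. Tail bounds for sums of geometric and exponential variables. \emph{Statistics \& Probability Letters}, 135, 2018.

\bibitem[Jiao et~al.(2017)]{jiao}
J.~Jiao, Y.~Han, and T.~Weissman. Dependence measures bounding the exploration bias for general measurements. In \emph{ISIT}, 2017. arXiv:1612.05845.

\bibitem[J{\o}rgensen(1997)]{jorgensen}
B.~J{\o}rgensen. \emph{The Theory of Dispersion Models}. Chapman \& Hall, 1997.

\bibitem[J{\o}rgensen et~al.(1994)]{jmt}
B.~J{\o}rgensen, J.~R. Mart\'inez, and M.~Tsao. Asymptotic behaviour of the variance function. \emph{Scandinavian Journal of Statistics}, 21, 1994.

\bibitem[Muirhead(1982)]{muirhead}
R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

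\bibitem[Nielsen and Nock(2017)]{nielsen}
F.~Nielsen and R.~Nock. Generalizing Jensen and Bregman divergences with comparative convexity and the statistical Bhattacharyya distances with comparable means. arXiv:1702.04877, 2017.

\bibitem[Pasteczka(2018)]{pasteczka}
P.~Pasteczka. On a lattice-like property of quasi-arithmetic means. arXiv:1811.04865, 2018.

\bibitem[Pr\'ekopa(1973)]{prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.

\bibitem[Rodr\'iguez-G\'alvez et~al.(2024)]{rodriguez}
B.~Rodr\'iguez-G\'alvez, R.~Thobaben, and M.~Skoglund. More PAC-Bayes bounds: From bounded losses, to losses with general tail behaviors, to anytime validity. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Russo and Zou(2015)]{russo}
D.~Russo and J.~Zou. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219, 2015.

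\bibitem[Sato(1999)]{sato}
K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem[Song et~al.(2016)]{song}
E.~C. Song, P.~Cuff, and H.~V. Poor. The likelihood encoder for lossy compression. \emph{IEEE Transactions on Information Theory}, 62, 2016.

\bibitem[Xu and Raginsky(2017)]{xu}
A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.

\end{thebibliography}

\appendix

\section{Useful Facts}\label{app:facts}

\subsection{Information Theory}

We use the Donsker--Varadhan inequality in the following form: if the negative part of $f$ is $P$-integrable, then $\E_P[f]\le\KL(P\Vert Q)+\ln\E_Q[e^f]$.

For any bounding family, $s\mapsto L_s(p)$ is concave, vanishes at $0$, and has derivative $q_s(p)$, with $q_0(p)=p$. Hence
\begin{equation}\label{eq:basic}
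0\le q_s(p)\le p,\qquad 0\le L_s(p)\le sp,\qquad\lim_{s\to0}L_s(p)/s=p .
\end{equation}

\subsection{Quasi-Arithmetic Means}\label{app:means}

Let $u$ and $v$ be continuous and strictly increasing on $\sM$. Then $M_u\le M_v$ on all finitely supported laws if and only if $v\circ u^{-1}$ is convex \citep[Ch.~III]{hlp}. If both generators have positive derivatives, this means that $v'/u'$ is nondecreasing.

When $v\circ u^{-1}$ is convex, $M_u(\nu)\le M_v(\nu)$ holds for every $\nu$ under which $v$ is integrable. Indeed, a supporting line of $v\circ u^{-1}$ has positive slope, so the positive part of $u$ is integrable. Then either $\int u\dv\nu=-\infty$ or Jensen's inequality applies.

We also use the following result. It is stated in the source for equal weights, and extends to all finitely supported laws by continuity.

\begin{lemma}[{\citealp[Thm.~1(2)]{pasteczka}}]\label{lem:lattice}
Let $\mathcal U$ be a family of $C^2$ functions with nonvanishing derivatives on an interval, and suppose that $H=\inf_{v\in\mathcal U}v''/v'$ is finite and continuous. Then the mean $M_u$ with $u''/u'=H$ is the largest quasi-arithmetic mean that lies below every $M_v$, $v\in\mathcal U$.
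\end{lemma}

\subsection{Natural Exponential Families}

As $\theta\to-\infty$, the second moment of $e^{\theta x-g(\theta)}\mu(\mathrm dx)$ tends to zero. To see this, fix $a>0$. We have $\int_{x>2a}x^2e^{\theta x}\mu(\mathrm dx)=O(e^{2a\theta})$, while $e^{g(\theta)}\ge e^{a\theta}\mu([0,a])$ for $\theta<0$, and $\mu([0,a])>0$. So the limit superior of the second moment is at most $4a^2$. Since $g''>0$, the means fill an interval $(0,m_+)$, and $V(0+)=0$.

In a NEF,
\[
L_s(p)=g(\theta(p))-g(\theta(p)-s),\qquad q_s(p)=g'(\theta(p)-s),\qquad\theta'(p)=1/V(p).
\]
As $s$ ranges over $(0,\infty)$, the point $q=q_s(p)$ ranges over $(0,p)$. Differentiating, with primes on $L_s$ denoting derivatives in $p$, gives
\begin{equation}\label{eq:first}
\partial_sq=-V(q),\qquad\partial_pq=\frac{V(q)}{V(p)},\qquad L_s'(p)=\frac{p-q}{V(p)}>0 .
\end{equation}
The supremum defining $\Delta(q,p)$ is attained at this value of $s$. Since $L_s(p)=G(p)-G(q)$ and $s=\theta(p)-\theta(q)$,
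\begin{equation}\label{eq:integral}
\Delta(q,p)=L_s(p)-sq=\int_q^p\frac{x-q}{V(x)}\dv x .
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:average}}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $f(h,\rvz)=nL_s(R_D(h))-nsR_\rvz(h)$. By Definition~\ref{def:sub} and the independence of the samples, $\E_{Q_0D^n}[e^f]\le1$. The negative part of $f$ is integrable under $Q_nD^n$, because $L_s\ge0$ and $\alpha<\infty$. The Donsker--Varadhan inequality gives $n\int L_s\dv\nu-ns\alpha\le\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
For $N\ge1$, let $\cH=\operatorname{supp}(\nu)\times\{1,\dots,N\}$. An instance is a vector $z=(z_h)_{h\in\cH}$. Under $D$, its coordinates are independent, and the coordinate $(p,j)$ has law $P_p$. With $\ell(h,z)=z_h$, the loss is exact and $R_D(p,j)=p$.

Write $r_{p,j}=R_\rvz(p,j)$, and define
\[
Z_p=\frac1N\sum_{j=1}^Ne^{-nsr_{p,j}},\qquad Q_0(p,j)=\frac{\nu(p)}N,\qquad Q_n(p,j)=\frac{\nu(p)\,e^{-nsr_{p,j}}}{NZ_p}.
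\]
The first coordinate has law $\nu$ under $Q_n$. By symmetry in $j$, we have $\E[Q_n]=Q_0$.

Let $A_p=(NZ_p)^{-1}\sum_jr_{p,j}e^{-nsr_{p,j}}$. Then
\[
\bar R_\rvz(Q_n)=\sum_p\nu(p)A_p,\qquad\frac{\KL(Q_n\Vert Q_0)}n=\sum_p\nu(p)\Big(-\frac1n\ln Z_p-sA_p\Big).
\]
For fixed $p$, the variables $r_{p,j}$ are independent and identically distributed, with
\[
\E[e^{-nsr_{p,j}}]=e^{-nL_s(p)},\qquad\E[r_{p,j}e^{-nsr_{p,j}}]=q_s(p)e^{-nL_s(p)}.
\]
As $N\to\infty$, the law of large numbers gives $Z_p\to e^{-nL_s(p)}$ and $A_p\to q_s(p)$ in probability. So both limits in \eqref{eq:limits} hold in probability.

Both quantities in \eqref{eq:limits} are nonnegative, and Jensen's inequality gives
\[
s\bar R_\rvz(Q_n)+\frac{\KL(Q_n\Vert Q_0)}n=-\frac1n\sum_p\nu(p)\ln Z_p\le s\sum_p\nu(p)\,\frac1N\sum_{j=1}^Nr_{p,j}.
\]
Averages of identically distributed integrable variables are uniformly integrable. Hence $\alpha$ and $\beta$ are finite, and both limits hold in $L^1$.
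\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $m=C_\cP(\nu)$. If $m=0$, there is nothing to prove. Otherwise $m\in\sM$, and Lemma~\ref{lem:upper} gives
\[
L_s(m)\le\int L_s\dv\nu\le s\alpha+\beta/n\qquad\text{for all }s>0 .
\]
Thus $\Delta(\alpha,m)\le\beta/n$, which implies \eqref{eq:main}.

For the converse, take any $m\in\sM$ with $m>C_\cP(\nu)$. There is $s>0$ with $\int L_s\dv\nu<L_s(m)$. By Lemma~\ref{lem:lower}, some finite exact problem with $\rR\sim\nu$ has $s\alpha+\beta/n<L_s(m)$, and therefore $\Delta(\alpha,m)>\beta/n$. Since $\Delta(\alpha,\cdot)$ is nondecreasing, $B(\alpha,\beta/n)\le m$. Now let $m\downarrow C_\cP(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nef}]
The Cram\'er bound holds for $M_u$ if and only if
\begin{equation}\label{eq:criterion}
L_s\circ u^{-1}\text{ is convex for every }s>0 .
\end{equation}
Indeed, if the bound holds, the converse in Theorem~\ref{thm:mean} gives $M_u\le C_\cP\le M_{L_s}$ on finitely supported laws, which implies \eqref{eq:criterion} by Appendix~\ref{app:means}. If \eqref{eq:criterion} holds, the same appendix gives $M_u(\nu)\le C_\cP(\nu)$ in every sub-$\cP$ problem, and \eqref{eq:main} applies. In what follows, $q=q_s(p)$.

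\emph{(a)} By \eqref{eq:first},
\begin{equation}\label{eq:second}
L_s''(p)=\frac{V(p)-V(q)-(p-q)V'(p)}{V(p)^2}.
\end{equation}
So \eqref{eq:criterion} holds for $u(p)=p$ if and only if $V(q)\le V(p)+V'(p)(q-p)$ whenever $0<q<p$. Concavity of $V$ implies this. Conversely, a Taylor expansion as $q\uparrow p$ shows that this inequality forces $V''(p)\le0$.

It remains to show that $C_\cP(\nu)$ is at most the arithmetic mean when $\nu$ is finitely supported. If $m\in\sM$ exceeds that mean, then \eqref{eq:basic} gives $\int L_s\dv\nu<L_s(m)$ for small $s$. Hence $C_\cP(\nu)<m$.

\emph{(b)} We have $L_s'(p)/G'(p)=1-q/p$. By \eqref{eq:first},
\[
\frac{\partial}{\partial p}\,\frac{L_s'(p)}{G'(p)}=\frac{q}{pV(p)}\bigg(\frac{V(p)}p-\frac{V(q)}q\bigg).
\]
So \eqref{eq:criterion} holds for $u=G$ if and only if $V(q)/q\le V(p)/p$ whenever $0<q<p$.

For the last assertion, recall that $g'(\theta)\to0$ as $\theta\to-\infty$. Therefore
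\[
L_s(p)-L_s(m)=G(p)-G(m)-\int_{\theta(m)-s}^{\theta(p)-s}g'(t)\dv t\ \longrightarrow\ G(p)-G(m)\qquad(s\to\infty).
\]
If $\nu$ is finitely supported and $m>M_G(\nu)$, it follows that $\int L_s\dv\nu<L_s(m)$ for large $s$. Hence $C_\cP(\nu)\le M_G(\nu)$.

\emph{(c)} By \eqref{eq:first} and \eqref{eq:second}, the right-hand side of \eqref{eq:ode} equals $\inf_{s>0}L_s''(p)/L_s'(p)$. The chord slope
\[
(t,p)\mapsto\frac{V(p)-V(tp)}{(1-t)p}
\]
extends continuously to $[0,1]\times\sM$, because $V$ is smooth and $V(0+)=0$. Its minimum over $t\in[0,1]$ is therefore finite and continuous in $p$. The claim follows from Lemma~\ref{lem:lattice} and \eqref{eq:criterion}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:which}]
\emph{(a)} Fix $p\in\sM$, and let $a=V(p)/p>0$. Concavity and $V(0+)=0$ give $V(x)\ge ax$ for $x\le p$. By \eqref{eq:first}, $\partial_sq_s(p)\le-aq_s(p)$, so $q_s(p)\le pe^{-as}$. Hence, for all $s>0$,
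\[
\E_{\rx\sim P_p}[\rx e^{s(a-\rx)}]=e^{as}q_s(p)e^{-L_s(p)}\le p .
\]
Letting $s\to\infty$ shows that $P_p((0,a))=0$. Since $0$ lies in the support of $\mu$, it is an isolated atom.

\emph{(b)} We may take $\mu$ to be a member of the family. It is infinitely divisible on $[0,\infty)$, and it has no drift because its support contains $0$. The L\'evy--Khintchine formula \citep[see][Secs.~24--25]{sato} gives
\[
g(\theta)=\int(e^{\theta x}-1)\,\Pi(\mathrm dx),\qquad\theta<\theta_+,
\]
where $\Pi$ is the L\'evy measure. Thus $g''(\theta)=\int x^2e^{\theta x}\Pi(\mathrm dx)$ is log-convex, by H\"older's inequality. Since $V'(p)=(\ln g'')'(\theta(p))$, the function $V$ is convex. Together with $V(0+)=0$, this makes $V(p)/p$ nondecreasing.

If $V$ is also concave, then $V(p)=cp$ for some $c>0$. By \eqref{eq:first}, $q_s(p)=pe^{-cs}$ and $L_s(p)=p(1-e^{-cs})/c$. So $P_p$ is the law of $c$ times a Poisson variable with mean $p/c$. The remaining statements follow from Theorem~\ref{thm:nef}.
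\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
If $f\le K(1+L_1)$, Lemma~\ref{lem:upper} gives $\E[f(\rR)]\le K(1+\alpha_0+\beta_0/n)$.

Conversely, let $\eta=\frac13\min\{\alpha_0,\beta_0/n,1\}$, and fix $p_0\in\sM$ with $p_0\le\eta$. For $p\in\sM$, set
\begin{equation}\label{eq:twopoint}
\nu=(1-w)\delta_{p_0}+w\delta_p,\qquad w=\frac{\eta}{1+L_1(p)} .
\end{equation}
Then $\int L_1\dv\nu\le2\eta$ by \eqref{eq:basic}. Lemma~\ref{lem:lower} with $s=1$ gives a finite exact problem with $\rR\sim\nu$ and $\alpha+\beta/n\le3\eta$. In this problem, $\alpha\le\alpha_0$, $\beta\le\beta_0$ and $\E[f(\rR)]\ge\eta f(p)/(1+L_1(p))$. Take the supremum over $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
\emph{(a)} Since $V$ is convex, $L_s$ is concave by \eqref{eq:second}. Also $L_s(0+)=0$, so $L_s(p)\ge(p/b)L_s(b)$ for $p\le b$. Lemma~\ref{lem:upper} then gives
\[
\frac\beta n\ge\sup_{s\ge0}\Big\{\frac\rho bL_s(b)-s\alpha\Big\}=\Delta_b(\alpha,\rho).
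\]

Now let $0<q<p\le b$. Put $w=p/b$, and choose $s$ with $q_s(b)=q/w$, which is possible because $q/w\in(0,b)$. Apply Lemma~\ref{lem:lower} to $\nu=w\delta_b+(1-w)\delta_{p_0}$, and then let $p_0\to0$. By \eqref{eq:basic}, the contribution of the atom at $p_0$ vanishes. Along a diagonal sequence, \eqref{eq:limits} and \eqref{eq:integral} give
\[
(\alpha,\rho,\beta/n)\to\big(q,\ p,\ w\Delta(q/w,b)\big)=(q,p,\Delta_b(q,p)).
\]

\emph{(b)} The limit $c$ exists because $V(p)/p$ is nondecreasing. The inequality $\Delta_\infty(\alpha,\rho)\le\beta/n$ is trivial if $c=\infty$. If $c<\infty$, then $V(x)\le cx$ for all $x$, and \eqref{eq:first} gives $q_s(p)\ge pe^{-cs}$. Integrating over $s$ gives $L_s(p)\ge p(1-e^{-cs})/c$. By Lemma~\ref{lem:upper}, $\rho$ is finite and
\[
\frac\beta n\ge\sup_{s\ge0}\Big\{\frac{\rho(1-e^{-cs})}c-s\alpha\Big\}=\Delta_\infty(\alpha,\rho).
\]

For the converse, fix $0<q<p$, and write $t=b/p$. By \eqref{eq:integral} and dominated convergence,
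\[
\Delta_b(q,p)=\int_q^p\frac{x-q}{V(tx)/t}\dv x\ \longrightarrow\ \frac1c\int_q^p\frac{x-q}x\dv x=\Delta_\infty(q,p)\qquad(b\to\infty).
\]
Part (a) and a diagonal argument show that $\Delta_\infty$ is optimal.

Finally, suppose that $\cP$ is infinitely divisible. Then $V(p)/p=g''(\theta)/g'(\theta)$ is the mean of the probability measure $p^{-1}xe^{\theta x}\Pi(\mathrm dx)$, where $\theta=\theta(p)$. If $\theta_+=\infty$, this mean tends to $\sup\operatorname{supp}\Pi$ as $\theta\to\infty$. If $\theta_+<\infty$, the measure gives mass $O(1/p)$ to each bounded interval as $p\to\infty$. In that case, both $c$ and $\sup\operatorname{supp}\Pi$ are infinite.
\end{proof}

\subsection{Proofs for Section~\ref{sec:pb}}

\begin{proof}[Proof of Theorem~\ref{thm:pb}]
\emph{(a)} We follow \citet{casado}. Fix $h$, and let $p=R_D(h)$ and $Y=n\Delta(R_\rvz(h),p)$. For $y\ge0$,
\[
\{Y>y\}=\bigcup_{s>0}\Big\{R_\rvz(h)<\frac{L_s(p)-y/n}s\Big\}.
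\]
Each event on the right has probability at most $e^{-y}$, by Markov's inequality and Definition~\ref{def:sub}. The events are defined by nested half-lines, so their union is the union of an increasing sequence of them. Thus $\Pr(Y>y)\le e^{-y}$, which gives $\E[e^{(1-1/n)Y}]\le n$.

Integrate over $h\sim Q_0$, and apply Markov's inequality followed by the Donsker--Varadhan inequality. With probability at least $1-\delta$, every $Q$ satisfies
\[
\E_{\rh\sim Q}\big[\Delta(R_\rvz(\rh),R_D(\rh))\big]\le\varepsilon_Q:=\frac{\KL(Q\Vert Q_0)+\ln(n/\delta)}{n-1}.
\]
By \eqref{eq:L}, this implies $\int L_s\dv\nu_Q\le s\bar R_\rvz(Q)+\varepsilon_Q$ for all $s>0$. We conclude as in the first paragraph of the proof of Theorem~\ref{thm:mean}.

\emph{(b)} Choose $s$ such that $\zeta=L_s(m)-\int L_s\dv\nu>0$. By Lemma~\ref{lem:lower}, there is a finite exact problem with $\nu_{Q_n}=\nu$ in which, with probability at least $1-\delta$,
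\[
s\bar R_\rvz(Q_n)+\KL(Q_n\Vert Q_0)/n\le L_s(m)-\zeta/2 .
\]
On this event, $\Delta(\bar R_\rvz(Q_n),m)\ge\KL(Q_n\Vert Q_0)/n+\zeta/2$ and $\KL(Q_n\Vert Q_0)/n\le L_s(m)$. The claim follows with $\eta=\zeta/(2+2L_s(m))$, which depends on neither $n$ nor $\delta$.

\emph{(c)} Take $\eta$ and $\nu$ as in \eqref{eq:twopoint}, with $p$ chosen so that $wp\ge K$. By Lemma~\ref{lem:lower} with $s=1$, the sum $\bar R_\rvz(Q_n)+\KL(Q_n\Vert Q_0)/n$ converges in probability to $\int L_1\dv\nu\le2\eta$. Far enough along the sequence, it is at most $3\eta$ with probability at least $1-\delta$. Moreover, $\E_{\rh\sim Q_n}[R_D(\rh)]\ge wp$ for every training set.
\end{proof}

\subsection{Proofs for Section~\ref{sec:applications}}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
The Cram\'er functions follow from \eqref{eq:integral}. Integrating $G'(p)=p/V(p)$ gives, up to additive constants and in the order of the table,
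\[
G(p)=p,\qquad k\ln p,\qquad r\ln(r+p),\qquad-\frac\lambda p,\qquad\frac{p^{2-a}}{\phi(2-a)} .
\]
The statement about the means follows from Theorem~\ref{thm:nef}(b).

For the Poisson family, $L_1(p)=(1-e^{-1})p$. In the other rows, $\int_1^\infty\mathrm dp/V(p)<\infty$, so $\theta_+<\infty$. Hence $L_1(p)=G(p)-g(\theta(p)-1)=G(p)+O(1)$ as $p\to\infty$. The statement about growth follows from Theorem~\ref{thm:growth}.

For the last two inequalities, note that the gamma and inverse Gaussian laws have no atom at $0$. So $L_s(p)\to\infty$ as $s\to\infty$, and Lemma~\ref{lem:upper} forces $\alpha>0$. Let $m=M_G(\nu)$. Both inequalities are trivial if $m\le\alpha$, so assume that $m>\alpha$. By continuity, $\Delta(\alpha,m)\le\beta/n$.

In the gamma case, set $y=\ln(m/\alpha)$ and $x=\sqrt{2\beta/(nk)}$. Then $y-1+e^{-y}\le x^2/2$. The left-hand side is strictly increasing for $y\ge0$. At $y=x+x^2/2$ it is at least $x^2/2$, because $e^{-x-x^2/2}\ge1-x$. Hence $y\le x+x^2/2$, which is \eqref{eq:gamma}. In the inverse Gaussian case, $\Delta(\alpha,m)=\frac{\lambda\alpha}2(1/\alpha-1/m)^2$, which gives \eqref{eq:ig}.
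\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
Let $\mathrm y$ be a standard exponential variable independent of $\rx$, and define
\[
\varphi(v)=-\ln\E[\exp(-e^v\rx)]=-\ln\Pr(\ln\mathrm y-\ln\rx>v).
\]
Both $\ln\mathrm y$ and $-\ln\rx$ have log-concave densities. Convolutions of log-concave densities are log-concave, and so are their survival functions \citep{prekopa}. Hence $\varphi$ is convex. Since $L_s(p)=\varphi(\ln s+\ln p)$, Appendix~\ref{app:means} shows that the geometric mean is at most $C_\cP$, and Theorem~\ref{thm:mean} applies.

Under the additional assumption, $\E[\exp(-e^v\rx)]\ge e^{-1}\Pr(\rx\le e^{-v})\ge e^{-1-av}$ for large $v$. So $\varphi'$ increases to a limit $k\in(0,a]$, and $L_s(p)-L_s(m)\to k\ln(p/m)$ as $s\to\infty$. If $\nu$ is finitely supported and $m$ exceeds its geometric mean, then $\int L_s\dv\nu<L_s(m)$ for large $s$. Hence $C_\cP(\nu)<m$.
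\end{proof}

\subsection{Proof for Section~\ref{sec:ls}}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Translating and rescaling $h$ leaves the mutual information unchanged, and $B(\cdot,\varepsilon)$ is homogeneous for the gamma family. We may therefore take $h^*=0$ and $\tau=1$. Let $W=\sum_i\rz_i\rz_i^\top$. Then $\rh=W^{-1/2}\xi$ for a standard Gaussian vector $\xi$ independent of $\rvz$, so $\alpha=\E[\lVert\xi\rVert^2]/n=d/n$.

We use two facts about the Wishart matrix $W$ \citep[Sec.~3.2]{muirhead}. For a fixed unit vector $v$, $1/(v^\top W^{-1}v)\sim\chi^2_{n-d+1}$. Also, $\det W$ is distributed as a product of independent $\chi^2_j$ variables with $j=n-d+1,\dots,n$. By the first fact, $\rR=\xi^\top W^{-1}\xi$ is distributed as a ratio $\chi^2_d/\chi^2_{n-d+1}$ of independent variables. This gives the stated value of $\E[\rR]$.

Let $\lambda_j=\E[\ln\chi_j^2]=\ln2+\psi(j/2)$, where $\psi$ is the digamma function. The bounds $\ln x-1/x<\psi(x)<\ln x-1/(2x)$ for $x>0$ \citep[see][]{alzer} give
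\begin{equation}\label{eq:digamma}
\ln j-2/j<\lambda_j<\ln j-1/j .
\end{equation}
Since $\E[\ln\rR]=\lambda_d-\lambda_{n-d+1}$, the first inequality in \eqref{eq:sandwich} follows. The second is Corollary~\ref{cor:table}, once we know that the mutual information is finite. We prove this finiteness and the third inequality together, in two cases.

\emph{Case $n\ge d+2$.} Let $m=n-d-1$ and $Q_0=\mathrm{Normal}(0,I_d/m)$. Since $\E[\operatorname{tr}W^{-1}]=\rho=d/m$, the formula for the KL divergence between Gaussian laws gives
\[
2\beta=\E\big[m\operatorname{tr}W^{-1}-d+\ln\det W-d\ln m\big]=\sum_{j=m+2}^n(\lambda_j-\ln m).
\]
Using $\ln\frac j{j-1}\ge\frac1j$ and \eqref{eq:digamma},
\[
\int_{j-1}^j\ln x\dv x=\ln j+(j-1)\ln\frac j{j-1}-1\ge\ln j-\frac1j>\lambda_j .
\]
Since $\alpha/\rho=m/n$ and $k=1/2$, we obtain
\[
2\,\mathrm I(\rh;\rvz)\le2\beta<\int_{m+1}^n\ln\frac xm\dv x<\int_m^n\ln\frac xm\dv x=n\ln\frac nm-(n-m)=2n\,\Delta(\alpha,\rho).
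\]
As $\Delta(\alpha,\cdot)$ is continuous and nondecreasing, $B(\alpha,\mathrm I(\rh;\rvz)/n)<\rho$.

\emph{Case $n\in\{d,d+1\}$.} Let $Q_0$ have density $c_d(1+\lVert h\rVert^2)^{-d}$, where $c_d$ is the normalizing constant. Then
\[
\mathrm I(\rh;\rvz)\le\beta=-\frac d2\ln(2\pi e)+\frac12\E[\ln\det W]-\ln c_d+d\,\E[\ln(1+\rR)].
\]
This is finite, because logarithms of chi-squared variables are integrable. Since $\Delta(\alpha,p)\to\infty$ as $p\to\infty$, the value $B(\alpha,\mathrm I(\rh;\rvz)/n)$ is finite, whereas $\rho=\infty$.
\end{proof}

\end{document}
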